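# Online Hankel Recovery of $r$ Undamped Modes with a Balanced Window Has a Worst-Case Critical Loss Rate of Order $1/r$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The online algorithm of Hao, Wang, Chow, Farantatos, and Patel fills in missing synchrophasor data using a Hankel matrix that contains its own earlier estimates. This paper determines how much random data loss this feedback can bear. We study the missing-data version of the algorithm with a long balanced window, a known number $r$ of undamped modes, and small noise. If the loss rate is at most $(\sqrt r+2)^{-2}$, then with high probability the error stays proportional to the noise for an exponentially long time. For large $r$ and every loss rate of at least $(4+\epsilon)/r$, we construct an incoherent signal on which a brief, small perturbation is amplified exponentially. The worst-case critical loss rate therefore lies between $(1-o(1))/r$ and $(4+o(1))/r$ for any number of channels. With suitable exponential weights, the algorithm tolerates any loss rate below $1/2$, and any loss rate below one for a single channel.**

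***Index Terms*—missing data recovery, Hankel matrix, closed-loop stability, minimum-norm linear prediction, phasor measurement unit**

## I. Introduction

Phasor measurement units lose data in transmission, sometimes on all channels at once. Reference [1] repairs such losses online without a system model. At each instant it computes the dominant subspace of a Hankel matrix of recent data, fits the available entries to that subspace, and reads off the missing ones.

Theorems 1 and 2 of [1] bound the error of one such step. They assume an accurate subspace estimate and on the order of $r\mu\log r$ trusted entries, where $r$ is the rank and $\mu$ is the incoherence. A long window supplies these entries at any loss rate below one. The subspace, however, is computed from earlier outputs. This paper asks up to what loss rate the one-step bounds can be improved to a guarantee for the running algorithm.

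Existing analyses do not cover this feedback. Hankel completion theory [2], [3] treats a fixed block of data. The guarantees and perturbation analyses for singular spectrum analysis in [4]–[6] compute the subspace from the measurements alone. Reference [7] gives a complete guarantee for subspace tracking with missing data, but it uses no Hankel structure and needs observations at every instant. Kalman filtering has a critical loss rate when the system has growing modes [8], whereas no mode grows here. We know of no earlier closed-loop guarantee or lower bound for the algorithm of [1].

The loop turns out to be governed by the frequency response of the minimum-norm linear predictor [9]. Its size is a version of Steklov's problem on orthogonal polynomials. Rakhmanov [10] obtained logarithmic growth from point masses on a grid, and our second example uses his mechanism. Reference [11] finds the sharp growth in terms of the degree, and [12] gives estimates in terms of the number of point masses. We need a multichannel upper bound and an example with controlled phase, and we prove both directly.

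For long balanced windows, known rank, undamped modes, and small noise, we obtain three results.

1) For large $r$, the algorithm is unstable on some incoherent signal at every loss rate of at least $(4+\epsilon)/r$.
2) It is stable on every signal at every loss rate up to $(\sqrt r+2)^{-2}$.
3) Exponential forgetting, a standard device in subspace tracking [13], makes the tolerated loss rate independent of $r$.

Section II specifies the model and the algorithm. Section III describes the feedback loop and its gain. Section IV states the theorems. Section V works out a small example, and Section VI concludes. Proofs are in the Appendix.

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\log$ is natural. A sequence $(a_k)$ is identified with $a(z)=\sum a_kz^k$, and $*$ between sequences is convolution. Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ are positive and depend only on the parameters $r,m,p,\alpha$ defined below.

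## II. Streaming Data Model and Online Algorithm

### A. Measurements and losses

The $m$ channels carry
$$\mathbf y_t=\mathbf x_t+\mathbf w_t,\qquad \mathbf x_t=\sum_{j=1}^r\lambda_j^t\mathbf c_j, \tag{1}$$
where the $\lambda_j$ are distinct, $|\lambda_j|=1$, $\mathbf c_j\in\mathbb C^m\setminus\{0\}$, and $\mathbf w$ is noise.

A diagonal zero–one matrix $\mathbf D_t$ marks the entries lost at time $t$, and $\mathbf M_t=\mathbf I-\mathbf D_t$. The $\mathbf D_t$, $t\in\mathbb Z$, are independent, with $\mathbb E\mathbf D_t=p\mathbf I$ and $0<p<1$. Dependence between channels is arbitrary, so both independent and simultaneous losses are covered.

### B. The algorithm

Fix an integer $n$ and a number $\alpha\ge0$, and put $\gamma=e^{-\alpha/n}$. For $t\le0$, set $\widehat{\mathbf y}_t=\mathbf y_t$; any error made in filling the initial window is counted in $\mathbf w_t$. For $t\ge1$, do the following.

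1. Form $\widehat{\mathbf H}_t$ with blocks $\gamma^{k+l}\widehat{\mathbf y}_{t-k-l}$, where $0\le k\le n$ and $1\le l\le n$. Let $\widehat{\mathbf U}$ hold its $r$ leading left singular vectors, with $m\times r$ blocks $\widehat{\mathbf U}_k$.
2. Let $\widehat{\mathbf d}$ minimize $\sum_{k=0}^n\|\mathbf M_{t-k}(\gamma^k\mathbf y_{t-k}-\widehat{\mathbf U}_k\mathbf d)\|^2$.
3. Output $\widehat{\mathbf y}_t=\mathbf M_t\mathbf y_t+\mathbf D_t\widehat{\mathbf U}_0\widehat{\mathbf d}$.

For $\alpha=0$, this is the missing-data algorithm of [1, Sec. III-D], with the rank given, $L=2n$, and $\kappa=n+1$. We call this window *balanced*. Reference [1] recommends $L\approx2\kappa$, and its default experimental setting is the case $n=5$.

Let $\mathbf H_t$ be the matrix of step 1 built from $\mathbf x$. The strength of its weakest component is measured by $S=\inf_t\sigma_r(\mathbf H_t)/n$.

**Definition 1.** *The algorithm tolerates the loss rate $p$ at rank $r$ if there are $c,C$ with the following property. For every $n\ge C$, every signal (1) with at most $r$ modes (their number being given), and every $T$, with probability at least $1-Te^{-cn}$,*
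$$\max_{t\le T}\|\widehat{\mathbf y}_t-\mathbf x_t\|\le C\sup_t\|\mathbf w_t\|$$
*holds for all noise with $\sup_t\|\mathbf w_t\|\le cS$.*

## III. The Feedback Loop and Its Gain

### A. Main idea

Put $\nu_j=\gamma/\lambda_j$. Then
$$\mathbf H_t=\mathbf E_L\,\mathrm{diag}(\lambda_j^t)\,\mathbf E_R,\qquad \mathbf E_L=(\nu_j^k\mathbf c_j)_{k,j},\quad \mathbf E_R=(\nu_j^l)_{j,l}.$$
For $n\ge r$, both outer factors have rank $r$, so $S>0$.

Let $\mathbf U$ be an orthonormal basis of the range of $\mathbf E_L$, with blocks $\mathbf U_k$. Its incoherence $\mu$ is $(n+1)m/r$ times its largest squared row norm. Let $\boldsymbol\beta$ be the minimum-norm solution of $\mathbf E_R\boldsymbol\beta=\mathbf 1$. Define
$$\psi(z)=\sum_{l=1}^n\gamma^l\beta_lz^l,\qquad f=1-\psi,\qquad \mathbf F(z)=\mathbf I-\sum_{k=0}^n\gamma^k\mathbf U_0\mathbf U_k^*z^k.$$
For $m=1$, the first row of $\mathbf I-\mathbf U\mathbf U^*$ is proportional to the shortest row that starts with 1 and annihilates $\mathbf E_L$. Hence
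$$F=f/(1+\|\boldsymbol\beta\|^2)\qquad(m=1). \tag{2}$$

Past errors enter the subspace estimate through $\psi$. The fit passes the result through $\mathbf F$, and a fraction $p$ of it is written back into the window. The loop is therefore described by
$$\boldsymbol\chi(z)=\mathbf I-p\,\psi(z)\mathbf F(z). \tag{3}$$
Lemma 4 makes this precise for the nonlinear algorithm.

### B. An upper bound on the gain

**Lemma 1.** *If $\alpha=0$ and $n\ge r$, then for every $m$ and every signal (1),*
$$\max_{|z|\le1}\|\mathbf F(z)\|\le\sqrt{r(1+1/n)}+2/3. \tag{4}$$
*If $\alpha>0$ and $n\ge\max(2r,2\alpha)$, the maximum is at most $1+e^{-\alpha}+C_r/\sqrt\alpha$, where $C_r$ depends only on $r$.*

### C. Signals with a large gain

Let $\alpha=0$. Given distinct imaginary numbers $s_k$, consider
$$\mathbf x_t=\mathbf u\sum_ke^{2s_kt/n},\qquad \mathbf u=m^{-1/2}(1,\dots,1)^T. \tag{5}$$
This is a fixed waveform sampled at a rate proportional to $n$. Define
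$$I_k(s)=\int_0^2e^{(s_k-s)\tau}d\tau,\qquad G_{jk}=I_k(s_j),\qquad \mathbf b=\mathbf G^{-1}\mathbf 1,\qquad \phi=1-\sum_kb_kI_k.$$
The Gram matrix $\mathbf G$ is positive definite, and Riemann sums give $(2/n)\mathbf E_R\mathbf E_R^*\to\mathbf G$. Therefore
$$\beta_l=\frac2n\sum_kb_{k,n}e^{2s_kl/n},\qquad b_{k,n}\to b_k. \tag{6}$$
Consequently, as $n\to\infty$,
$$f(e^{-2s/n})\to\phi(s)\ \text{ locally uniformly},\qquad n\|\boldsymbol\beta\|^2\to2\sum_kb_k. \tag{7}$$
The same Riemann sums apply to $\mathbf E_L$, so $S$ stays bounded above and away from zero.

**Lemma 2.** *The following limits hold locally uniformly in $s\in\mathbb C$ as $r\to\infty$.*

*(a) Let $r=2N$ and $a=\pi\sqrt r/2$. Let $\omega_1<\omega_2<\cdots$ be the positive roots of $\omega+a\tan\omega=0$, and take $s_{\pm k}=\pm i\omega_k$ for $1\le k\le N$. Then*
$$\frac{\phi(s)}{\pi\sqrt r/8}\to\frac{1-e^{-2s}}s,\qquad\text{and}\qquad \sum_kb_k\le\Big(\frac12+\frac{\pi^2}{16}+o(1)\Big)r.$$

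*(b) If $s_k=i\pi k$ for $1\le k\le r$, then*
$$\frac{\phi(s)}{(\log r)/(2\pi)}\to-i(1-e^{-2s}).$$

The frequencies in (a) are the resonances of an inductor in series with a short-circuited lossless line. They give $\phi(0)\sim(\pi/4)\sqrt r$, so for long windows and large $r$ the bound (4) is sharp to within a factor $4/\pi$.

## IV. Theoretical Analysis of the Closed Loop

We first give the obstruction, then the guarantee of matching order, and lastly the effect of weighting.

**Theorem 1.** *Let $\alpha=0$ and $\epsilon>0$. There is $r_0(\epsilon)$ such that, for $r\ge r_0$, $m\ge1$, and $(4+\epsilon)/r\le p<1$, there are $c,C$ with the following property.*

*For every $n\ge C$, there is a signal (5) with at most $r$ modes and $\mu\le5$. For every $0<\sigma\le c$, there is a deterministic noise, bounded in norm by $\sigma$ and zero outside $1\le t\le2n$, such that*
$$\mathbb P\big\{\|\widehat{\mathbf y}_t-\mathbf x_t\|>c\text{ for some }t\le T\big\}\ge1-Te^{-cn},\qquad T=\lceil Cn\log(1/\sigma)\rceil.$$
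*If also $p\ge40/\log^2r$, the signal can be chosen so that $\mu$ and $\sigma_1(\mathbf H_t)/\sigma_r(\mathbf H_t)$ both tend to one as $n\to\infty$.*

The level $c$ does not depend on $\sigma$ or $n$, so the loss rate $p$ is not tolerated. Every sample received after time $2n$ is exact, and about $(1-p)nm$ trusted entries are available at each step. The one-step theorems of [1] assume an accurate subspace, and it is this assumption that the algorithm fails to maintain.

**Theorem 2.** *For $\alpha=0$ and all $r,m\ge1$, the algorithm tolerates every $p\le(\sqrt r+2)^{-2}$ at rank $r$.*

For $\alpha=0$, let $p^*(r)$ be the supremum of those $p_0$ for which every $p<p_0$ is tolerated. For each $m$, the two theorems give
$$\frac{1-o(1)}r\le p^*(r)\le\frac{4+o(1)}r. \tag{8}$$

**Theorem 3.** *For every $r$ and $p<1/2$, there is $\alpha=\alpha(r,p)$ such that the algorithm tolerates $p$ at rank $r$ for every $m$. For $m=1$, the same holds for every $p<1$.*

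## V. A Worked Example with a Short Window

The mechanism is already visible at $L=10$ and $\kappa=6$. Take one channel, $\alpha=0$, rank three, and the modes $1,e^{i\omega},e^{-i\omega}$. Suppose that exactly every sixth sample is lost and that received samples are exact.

Let $\eta=\widehat y-x$. At a lost instant the five preceding samples are all available, so the weights of the fit are $\boldsymbol\beta$. To first order in $\eta$, the identity (16) in the Appendix then reads $(f*f*\eta)_t=0$. Since $\eta$ is supported on the lost instants,
$$\eta_t=-(2\beta_1\beta_5+2\beta_2\beta_4+\beta_3^2)\,\eta_{t-6}.$$
As $\omega\to0$, $\boldsymbol\beta$ tends to the weights of least-squares quadratic extrapolation, $(9,0,-4,-3,3)/5$. The multiplier tends to $-14/5$. For slow modes, a sufficiently small error thus nearly triples at each loss.

## VI. Conclusion and Discussions

For undamped modes and long balanced windows, the one-step guarantees of [1] extend to the running missing-data algorithm up to a loss rate of order $1/r$, and in the worst case no further. Exponential weights remove this dependence on the rank.

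The results are local: Theorem 1 does not describe the error after it passes the level $c$, and the required window length is not quantified. The constant in (8), unbalanced windows, and the bad-data tests of [1] remain to be analyzed.

## Appendix

### A. Proof of Lemma 1

We start with a coefficient bound. Its proof multiplies single-mode filters, as in [14].

**Lemma 3.** *For $n\ge2r$, we have $|\beta_l|\le C/n$, $\|\mathbf U_k\|\le C/\sqrt n$, and $\|\mathbf U_n\|\le C_r/\sqrt n$. Hence the coefficients of $\psi$ and $\psi\mathbf F$ are $O(1/n)$, and those of $\psi$, $f$, and $\mathbf F$ have bounded sums of norms.*

*Proof.* Let $\ell=\lfloor n/(2r)\rfloor$. Take either $\zeta_j=\nu_j$ for all $j$ or $\zeta_j=1/\nu_j$ for all $j$, and put
$$P(z)=\prod_{j=1}^r\Big(1-\frac1\ell\sum_{k=1}^\ell(\zeta_jz)^k\Big).$$
Then $\deg P\le n/2$, $P(0)=1$, and $P(1/\zeta_j)=0$. By Young's inequality, the coefficients of $1-P$ have $\ell_2$-norm at most $C/\sqrt n$. For the first choice $|\zeta_j|\le1$, so the constant depends only on $r$.

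Thus each term of a sequence $k\mapsto\sum_j\nu_j^k\mathbf a_j$ is a combination of the $\lfloor n/2\rfloor$ terms on either chosen side of it, with coefficient norm at most $C/\sqrt n$. In a window of $n$ or $n+1$ terms, one side is always available. This proves the bounds on $\mathbf U_k$, and $k=n$ needs only the first choice.

For the second choice, the coefficients of $1-P$ solve $\mathbf E_R\boldsymbol\beta=\mathbf 1$, so the minimum-norm solution has $\|\boldsymbol\beta\|\le C/\sqrt n$. Its conjugate is itself a sequence of the above form, so $|\beta_l|\le C\|\boldsymbol\beta\|/\sqrt n$. □

*Proof of Lemma 1.* Let $\mathbf Q=\mathbf I-\mathbf U\mathbf U^*$. Within its range, consider the vectors whose first block is zero and those whose last block is zero. Both subspaces have dimension $nm-r$, and one is a shift of the other.

There are therefore an $nm\times nm$ orthogonal projector $\mathbf Q'$ of rank $nm-r$, and matrices $\mathbf A=[\mathbf A_0\cdots\mathbf A_n]$ and $\mathbf B=[\mathbf B_0\cdots\mathbf B_n]$, each with $m$ orthonormal rows, such that
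$$\mathbf Q=\mathrm{diag}(\mathbf 0,\mathbf Q')+\mathbf A^*\mathbf A=\mathrm{diag}(\mathbf Q',\mathbf 0)+\mathbf B^*\mathbf B. \tag{9}$$
This is a displacement identity in the sense of [15]. Its first block row gives $\mathbf F(z)=\mathbf A_0^*\mathbf A(\gamma z)$, and $\|\mathbf A_0\|\le1$.

For a unit vector $\mathbf a\in\mathbb C^m$, evaluate the quadratic form (9) at $(z^k\mathbf a)_k$. We obtain the Christoffel–Darboux type formula
$$\|\mathbf A(z)\mathbf a\|^2-\|\mathbf B(z)\mathbf a\|^2=(1-|z|^2)J(z),\qquad 0\le J(z)\le\sum_{k<n}|z|^{2k}. \tag{10}$$
Next multiply (9) by $\mathrm{diag}(k\mathbf I_m)_{k=0}^n$ and take traces. Since $\operatorname{tr}\mathbf Q'=nm-r$ and $\|\mathbf B\|_F^2=m$,
$$\sum_kk\|\mathbf A_k\|_F^2+\sum_k(n-k)\|\mathbf B_k\|_F^2=r. \tag{11}$$

Let $|z|=1$ and $g=\|\mathbf A(z)\mathbf a\|=\|\mathbf B(z)\mathbf a\|$. The radial derivative of (10) gives
$$ng^2=J(z)+\operatorname{Re}\Big\langle\mathbf A(z)\mathbf a,\sum_kkz^k\mathbf A_k\mathbf a\Big\rangle+\operatorname{Re}\Big\langle\mathbf B(z)\mathbf a,\sum_k(n-k)z^k\mathbf B_k\mathbf a\Big\rangle.$$
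By (11) and Cauchy–Schwarz, $ng^2\le n+g\sqrt{rn(n+1)}$. Solving this inequality gives $g\le\sqrt{r(1+1/n)}+(\sqrt5-1)/2$. The maximum principle yields (4).

Now let $\alpha>0$ and $|z|=\gamma$. We have $\mathbf B_n^*\mathbf B_n=\mathbf I-\mathbf U_n\mathbf U_n^*$ and $\mathbf B\mathbf B^*=\mathbf I$, so $\|[\mathbf B_0\cdots\mathbf B_{n-1}]\|=\|\mathbf U_n\|$. Since $1-\gamma^2\ge\alpha/n$,
$$\|\mathbf B(z)\|\le\gamma^n+\|\mathbf U_n\|(1-\gamma^2)^{-1/2}\le e^{-\alpha}+C_r/\sqrt\alpha.$$
By (10), $\|\mathbf A(z)\|\le1+\|\mathbf B(z)\|$. □

### B. Proof of Lemma 2

(a) The function $Y(s)=1/(s+a\tanh s)$ is odd and meromorphic, has positive real part for $\operatorname{Re}s>0$, and tends to zero as $s\to+\infty$. Such a function equals the symmetric sum of its principal parts (the Foster, or Herglotz, expansion [16]).

Its poles are $s_k=i\omega_k$, $k\in\mathbb Z$, where $\omega_0=0$, $\omega_{-k}=-\omega_k$, and $(k-\frac12)\pi<\omega_k<k\pi$ for $k\ge1$. Computing residues,
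$$Y(s)=\sum_{k\in\mathbb Z}\frac{\xi_k}{s-s_k},\qquad \xi_k=\frac a{a+a^2+\omega_k^2},\qquad \sum_{k\in\mathbb Z}\xi_k=1. \tag{12}$$
The last equality follows from $sY(s)\to1$ as $s\to+\infty$.

Since $e^{2s_k}=(a-s_k)/(a+s_k)$, the Gram matrix is diagonal minus rank one:
$$G_{jk}=\Delta_j\delta_{jk}-\frac{2a}{(a-s_j)(a+s_k)},\qquad \Delta_j=\frac{2a}{\xi_j(a^2+\omega_j^2)}\ge2.$$
Put $\Xi=\sum_{0<|k|\le N}\xi_k$ and $\Gamma=\Xi/(2-2\Xi)$. Then
$$b_k=\Delta_k^{-1}+\Gamma\xi_k(a+s_k).$$
Indeed, for these numbers, symmetry gives $\sum_kb_k/(a+s_k)=\Xi/2+\Gamma\Xi=\Gamma$. Also $\Delta_jb_j=1+2a\Gamma/(a-s_j)$, so $\mathbf G\mathbf b=\mathbf 1$.

Direct calculation shows that
$$(a+s_k)I_k(s)=(1+e^{-2s})\Big(\frac1{(s-s_k)Y(s)}-1\Big).$$
By (12), $\sum_{k\in\mathbb Z}\xi_k(a+s_k)I_k=0$. Hence
$$\phi=\Gamma\frac a{1+a}I_0+1-\sum_{0<|k|\le N}\frac{I_k}{\Delta_k}+\Gamma\sum_{|k|>N}\xi_k(a+s_k)I_k. \tag{13}$$
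Our choice $a^2=\pi^2N/2$ gives
$$1-\Xi=\frac1{1+a}+(1+o(1))\frac{2a}{\pi^2N}=\frac{2+o(1)}a.$$
Thus $\Gamma\sim a/4=\pi\sqrt r/8$.

On a fixed compact set, $I_k=O(1/(1+|k|))$ uniformly in $r$. Moreover, $\xi_k|a+s_k|\le a/|\omega_k|$. The last two terms of (13) are therefore $O(\log N)$ and $O(\Gamma a/N)=O(1)$, with constants depending only on that set. Since $I_0=(1-e^{-2s})/s$, the limit follows. Finally, $\sum_kb_k\le r/2+\Gamma a$.

(b) Here $\mathbf G=2\mathbf I$, so $b_k=1/2$. On compact sets, $I_k(s)=i(1-e^{-2s})/(\pi k)+O(k^{-2})$. Summing over $k$ proves the claim. □

### C. Reduction to the Averaged Loop

Write the noise as $\mathbf w=\mathbf w'+\psi*\mathbf g$, where $\mathbf g_t=0$ for $t\le0$, and let $\sigma'=\sup_t\|\mathbf w'_t\|$. We will take $\mathbf w'=0$ for instability and $\mathbf g=0$ for stability. Define
$$\mathbf e=\widehat{\mathbf y}-\mathbf y,\qquad \boldsymbol\eta=\mathbf e+\mathbf w=\widehat{\mathbf y}-\mathbf x,\qquad \mathbf h=\mathbf e-f*\mathbf g,\qquad \mathbf v=\psi*\mathbf h,$$
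$$\Theta_t=\max_{t-4n\le\tau<t}\|\mathbf e_\tau\|+\max_{t-4n\le\tau\le t}\|\mathbf g_\tau\|.$$
The sequences $\mathbf e,\mathbf h,\mathbf v$ vanish for $t\le0$, and $\mathbf M_t\mathbf e_t=0$.

**Lemma 4.** *Let $0<\delta\le c$ and $n\ge2r$. There is an event, not depending on the noise and of probability at least $1-CnTe^{-c\delta^2n}$, on which the following holds. If $t\le T$ and $\|\boldsymbol\eta_\tau\|\le\delta S$ for all $\tau<t$, then step $t$ has a unique output, and*
$$\|\mathbf e_t-\mathbf D_t(\mathbf F*\mathbf v)_t\|\le C(\delta\Theta_t+\sigma'), \tag{14}$$
$$\|(\boldsymbol\chi*\mathbf v+\psi*f*\mathbf g)_t\|\le C(\delta\Theta_t+\sigma'). \tag{15}$$
*The constants do not depend on $\delta$.*

*Proof. The event.* Put $\widetilde{\mathbf D}_t=\mathbf D_t-p\mathbf I$ and $\mathbf K=\psi\mathbf F$. For $1\le t\le T$ and $1\le j\le3n$, require

- (i) $\|\sum_k\mathbf U_k^*\widetilde{\mathbf D}_{t-k}\mathbf U_k\|\le\delta$;
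- (ii) $\|\sum_k\gamma^k\psi_{j-k}\mathbf U_k^*\widetilde{\mathbf D}_{t-k}\|\le\delta/\sqrt n$;
- (iii) $\|\sum_l\psi_l\widetilde{\mathbf D}_{t-l}\mathbf K_{j-l}\|\le\delta/n$.

Each sum has at most $n+1$ independent centered terms. By Lemma 3, their sizes are $O(n^{-1})$, $O(n^{-3/2})$, and $O(n^{-2})$, respectively. Entrywise Hoeffding inequalities and a union bound give the stated probability. None of the conditions depends on the choice of the basis $\mathbf U$.

*The subspace.* Write the compact SVD $\mathbf H_t=\mathbf U\boldsymbol\Sigma\mathbf V^*$, and put $\mathbf N=\widehat{\mathbf H}_t-\mathbf H_t$. Let $\varepsilon=\max_{t-2n\le\tau<t}\|\boldsymbol\eta_\tau\|\le\delta S$. Then $\|\mathbf N\|\le2n\varepsilon$, and each block row of $\mathbf N$ has norm at most $\sqrt n\,\varepsilon$.

By Weyl's inequality, $\sigma_r(\widehat{\mathbf H}_t)\ge(1-2\delta)nS>\sigma_{r+1}(\widehat{\mathbf H}_t)$. For the leading singular triple of $\widehat{\mathbf H}_t$,
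$$(\mathbf I-\mathbf V\mathbf V^*)\widehat{\mathbf V}=(\mathbf I-\mathbf V\mathbf V^*)\mathbf N^*\widehat{\mathbf U}\widehat{\boldsymbol\Sigma}^{-1}=O(\delta).$$
So $\mathbf X=\widehat{\mathbf V}(\mathbf V^*\widehat{\mathbf V})^{-1}$ satisfies $\mathbf V^*\mathbf X=\mathbf I$ and $\|\mathbf X-\mathbf V\|\le C\delta$. Put
$$\mathbf W=\widehat{\mathbf H}_t\mathbf X\boldsymbol\Sigma^{-1}=\mathbf U+\mathbf N\mathbf X\boldsymbol\Sigma^{-1},\qquad \widehat{\boldsymbol\beta}=\mathbf X\mathbf V^*\boldsymbol\beta.$$
The matrix $\mathbf W$ has the same range as $\widehat{\mathbf U}$, and this range contains $\widehat{\mathbf H}_t\widehat{\boldsymbol\beta}$. Since $\boldsymbol\beta=\mathbf V\mathbf V^*\boldsymbol\beta$,
$$\|\mathbf W_k-\mathbf U_k\|+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le C\delta/\sqrt n,\qquad \mathbf H_t\widehat{\boldsymbol\beta}=\mathbf H_t\boldsymbol\beta=(\gamma^k\mathbf x_{t-k})_k.$$

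*The fit.* By (i), the matrix $\mathbf Z=\sum_k\mathbf W_k^*\mathbf M_{t-k}\mathbf W_k=(1-p)\mathbf I+O(\delta)$ is invertible, so the output is unique.

Let $\mathbf q=(\gamma^k\widehat{\mathbf y}_{t-k})_k-\widehat{\mathbf H}_t\widehat{\boldsymbol\beta}$. Least squares reproduces vectors in the range of $\mathbf W$, so we have the exact identity
$$\mathbf D_t\mathbf q_0=\mathbf D_t\mathbf W_0\mathbf Z^{-1}\sum_k\mathbf W_k^*\mathbf M_{t-k}\mathbf q_k,\qquad \mathbf q_k=\gamma^k\Big(\boldsymbol\eta_{t-k}-\sum_l\gamma^l\widehat\beta_l\boldsymbol\eta_{t-k-l}\Big). \tag{16}$$
Replacing $\widehat{\boldsymbol\beta}$ by $\boldsymbol\beta$ changes $\mathbf q_k$ by $O(\delta\varepsilon)$. Since $f*\boldsymbol\eta=\mathbf e-\mathbf v+f*\mathbf w'$,
$$\mathbf q_k=\gamma^k(\mathbf e-\mathbf v)_{t-k}+O(\delta\varepsilon+\sigma').$$

Let $\Theta'_t$ be $\Theta_t$ with $3n$ in place of $4n$. Then $\varepsilon\le C\Theta'_t+\sigma'$ and $\|\mathbf v_{t-k}\|\le C\Theta'_t$. In (16), replace $\mathbf W$ by $\mathbf U$ and $\mathbf Z$ by $(1-p)\mathbf I$. This gives
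$$\mathbf e_t=\mathbf D_t\Big(\mathbf v_t-\frac{\mathbf U_0}{1-p}\sum_k\gamma^k\mathbf U_k^*\mathbf M_{t-k}\mathbf v_{t-k}\Big)+O(\delta\Theta'_t+\sigma').$$
Substitute $\mathbf M=(1-p)\mathbf I-\widetilde{\mathbf D}$. Since $\mathbf v=\psi*\mathbf h$, condition (ii) bounds the contribution of $\widetilde{\mathbf D}$ by
$$C\|\mathbf U_0\|\frac\delta{\sqrt n}\sum_{j=1}^{2n}\|\mathbf h_{t-j}\|\le C\delta\Theta'_t.$$
This proves (14), even with $\Theta'_t$. At times $t\le0$ it is trivial.

*The loop.* Insert this estimate, at the times $t-n,\dots,t-1$, into $\mathbf v=\psi*\mathbf e-\psi*f*\mathbf g$. Using $\mathbf F*\mathbf v=\mathbf K*\mathbf h$, we get
$$(\boldsymbol\chi*\mathbf v+\psi*f*\mathbf g)_t=\sum_{j=1}^{3n}\Big(\sum_l\psi_l\widetilde{\mathbf D}_{t-l}\mathbf K_{j-l}\Big)\mathbf h_{t-j}+O(\delta\Theta_t+\sigma').$$
Condition (iii) gives (15). □

The next lemma is the usual Carlson–Beurling estimate.

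**Lemma 5.** *Let $\mathbf P$ be an $m\times m$ matrix polynomial of degree at most $2n$ with coefficients $O(1/n)$. If $(\mathbf I-\mathbf P)^{-1}=O(1)$ on the unit circle, then the norms of its Fourier coefficients have sum $O(1)$.*

*Proof.* Put $\mathbf R=(\mathbf I-\mathbf P)^{-1}-\mathbf I=(\mathbf I-\mathbf P)^{-1}\mathbf P$. Its derivative is $(\mathbf I-\mathbf P)^{-1}\mathbf P'(\mathbf I-\mathbf P)^{-1}$. Parseval's identity gives $\sum\|\mathbf R_k\|^2\le C/n$ and $\sum k^2\|\mathbf R_k\|^2\le Cn$. Apply Cauchy–Schwarz separately to $|k|\le n$ and $|k|>n$. □

### D. Proof of Theorem 1

*Step 1: an unstable root.* Use the frequencies of Lemma 2(a). For odd $r$, use $r-1$ modes and halve $\epsilon$. Put
$$\zeta_p=\tfrac12-i\sqrt{1/p-1/4},\qquad\text{so that}\qquad p\zeta_p(1-\zeta_p)=p|\zeta_p|^2=1.$$
We claim that, for large $r$ and every admissible $p$, the equation $\phi(s)=\zeta_p$ has a solution $s_*$ with $\operatorname{Re}s_*>0$.

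First, $I_0(s)=(1-e^{-2s})/s$ takes every value $-iy$ with $0<y<4/\pi$ in the half-strip $\operatorname{Re}s>0$, $0<\operatorname{Im}s<\pi$. To see this, follow the image of the boundary. On the open horizontal sides $\operatorname{Re}I_0>0$, and $I_0\to0$ at infinity. On the vertical side, $I_0(i\omega)=2e^{-i\omega}\sin\omega/\omega$. The image thus meets the open negative imaginary axis exactly once, crossing it transversally at $-4i/\pi$. Its winding number about $-iy$ is nonzero, and the argument principle applies.

Suppose the claim fails along a sequence of pairs $(r,p)$ with $r\to\infty$. Put $\Gamma_r=\pi\sqrt r/8$. Along a subsequence,
$$|\zeta_p|/\Gamma_r\to y\le\frac8{\pi\sqrt{4+\epsilon}}<\frac4\pi.$$
If $y>0$, then $\zeta_p/\Gamma_r\to-iy$. Lemma 2 and Hurwitz's theorem give a solution in the half-strip, a contradiction.

If $y=0$, Hurwitz's theorem gives solutions $s_*\to i\pi$. We also have $\phi(s_1)=0$, $s_1\to i\pi$, and $I_0'(i\pi)=-2i/\pi$. Hence
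$$\zeta_p=\Gamma_r(-2i/\pi+o(1))(s_*-s_1).$$
The argument of $i\zeta_p$ lies in $(0,\pi/6)$ and $s_1$ is imaginary. So $\operatorname{Re}s_*>0$, again a contradiction.

The same argument applies to Lemma 2(b), with $\Gamma_r=(\log r)/(2\pi)$. There the limit function takes every value $-iy$, $0<y<1$, in the right half-plane, and has derivative $-2i$ at its zero $s_1=i\pi$. The condition $p\ge40/\log^2r$ gives $y\le2\pi/\sqrt{40}<1$.

*Step 2: incoherence.* Since the entries of $\mathbf u$ are equal, it suffices to consider $m=1$. The diagonal of (9) gives
$$Q_{kk}=\sum_{j\le k}|A_j|^2-\sum_{j<k}|B_j|^2\ge Q_{00}+Q_{nn}-1.$$
Reversal followed by conjugation preserves the range of $\mathbf E_L$, so $Q_{nn}=Q_{00}=1/(1+\|\boldsymbol\beta\|^2)$. Thus $\mu\le2(n+1)\|\boldsymbol\beta\|^2/r$. By (7) and Lemma 2(a), this is at most $2+\pi^2/4+o(1)<5$.

In case (b), $\mathbf G=2\mathbf I$, so both $\mu$ and the condition number tend to one.

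*Step 3: a circle free of roots.* Now fix $r$, $p$, and $s_*$. By (2),
$$\boldsymbol\chi=(1-p\psi)(\mathbf I-\mathbf u\mathbf u^*)+\chi_1\mathbf u\mathbf u^*,\qquad \chi_1=1-\frac{p\psi f}{1+\|\boldsymbol\beta\|^2}.$$
At $z=e^{-2s/n}$, the two scalar factors converge locally uniformly to $1-p(1-\phi)$ and $1-p\phi(1-\phi)$. These entire functions tend to one as $s\to+\infty$, so they have countably many zeros. Choose $0<\theta<\operatorname{Re}s_*$ such that neither vanishes on the line $\operatorname{Re}s=\theta$, and put $\rho=e^{-2\theta/n}$.

On this line, summing the geometric series in (6) gives $|\psi(e^{-2s/n})|\le C/|\operatorname{Im}s|$ for $C\le|\operatorname{Im}s|\le\pi n/2$. Together with local convergence, this shows that $\|\boldsymbol\chi^{-1}\|\le C$ on $|z|=\rho$ for large $n$.

Write $\|\mathbf a\|_\rho=\sup_t\rho^t\|\mathbf a_t\|$. Lemma 5, applied to $p\psi(\rho z)\mathbf F(\rho z)$, gives
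$$\|\mathbf a\|_\rho\le C\|\boldsymbol\chi*\mathbf a\|_\rho\quad\text{for finitely supported }\mathbf a. \tag{17}$$
By Hurwitz's theorem, $\chi_1$ also has a zero $z_0=e^{-2(s_*+o(1))/n}$. It satisfies $|z_0|^n\ge c$ and $|z_0|/\rho\le e^{-c/n}$.

*Step 4: growth of the error.* Take $\mathbf g_t=\sigma_0(|z_0|/z_0)^t\mathbf u$ for $1\le t\le n$, and zero otherwise. Let $\mathbf w=\psi*\mathbf g$. With $\sigma_0$ a small constant multiple of $\sigma$, this noise has the required size and support.

Work on the event of Lemma 4, with $\sigma\le\delta S$. Suppose that $\|\boldsymbol\eta_t\|\le\delta S$ for all $t\le T$. Let $\bar{\mathbf e}$ and $\bar{\mathbf v}$ be the truncations of $\mathbf e$ and $\mathbf v$ to $t\le T$, and put
$$\mathbf R=\boldsymbol\chi*\bar{\mathbf v}+\psi*f*\mathbf g.$$
For $t\le T$, (15) applies, and $\rho^t\Theta_t\le\|\bar{\mathbf e}\|_\rho+\sigma_0$. For $t>T$, we have $\|\mathbf R_t\|\le C\delta S$, because $\bar{\mathbf v}$ and $\mathbf g$ are $O(\delta S)$. Hence
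$$\|\mathbf R\|_\rho\le C\delta(\|\bar{\mathbf e}\|_\rho+\sigma_0+S\rho^T).$$
From (14) and (17),
$$\|\bar{\mathbf e}\|_\rho\le C(\|\mathbf R\|_\rho+\sigma_0)+C\delta\|\bar{\mathbf e}\|_\rho.$$
For small $\delta$, these two inequalities yield $\|\mathbf R\|_\rho\le C\delta(\sigma_0+S\rho^T)$.

Now evaluate the polynomial $\mathbf u^*\mathbf R$ at $z_0$. We have $\mathbf u^*\boldsymbol\chi(z_0)=0$ and $\psi(z_0)f(z_0)=(1+\|\boldsymbol\beta\|^2)/p\ge1$. Therefore
$$cn\sigma_0\le\sigma_0\sum_{t=1}^n|z_0|^t\le|\mathbf u^*\mathbf R(z_0)|\le\frac{\|\mathbf R\|_\rho}{1-|z_0|/\rho}\le Cn\delta(\sigma_0+S\rho^T).$$
Fix $\delta$ so small that this implies $\sigma_0\le S\rho^T$. Then $T\le\frac n{2\theta}\log(S/\sigma_0)$, which is false for the $T$ of the theorem when its constant $C$ is large.

So the error exceeds $\delta S\ge c$ at some time $t\le T$. By Lemma 4, every step up to the first such time has a unique output. For large $n$, the exceptional probability is at most $Te^{-cn}$. □

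### E. Proof of Theorems 2 and 3

We first show that $\|\boldsymbol\chi^{-1}\|\le C$ on $|z|\le1$ for large $n$. The polynomial $f$ does not depend on the vectors $\mathbf c_j$. By (2) and Lemma 3, it obeys the bounds of Lemma 1 up to a factor $1+O(1/n)$.

- For Theorem 2, both $|f|$ and $\|\mathbf F\|$ are at most $\sqrt r+1$. Hence $\|p\psi\mathbf F\|\le(\sqrt r+1)/(\sqrt r+2)<1$.
- For Theorem 3, given $\epsilon>0$, choose $\alpha=\alpha(r,\epsilon)$ so that both are at most $1+\epsilon$. If $p<1/2$ and $\epsilon$ is small, then $\|p\psi\mathbf F\|\le p(2+\epsilon)(1+\epsilon)<1$.
- For Theorem 3 with $m=1$, we have $\chi=1-p'f(1-f)$, where $p'=p/(1+\|\boldsymbol\beta\|^2)$. As a quadratic in $f$, this has two roots of modulus $1/\sqrt{p'}$. Hence $|\chi|\ge(1-\sqrt p(1+\epsilon))^2>0$ for any $p<1$ and small $\epsilon$.

In each case $\boldsymbol\chi^{-1}$ is analytic on the closed disk, so it is a causal filter. By Lemma 5, its coefficients have a bounded sum of norms.

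Apply Lemma 4 with $\mathbf g=0$ and $\sigma'=\sup_t\|\mathbf w_t\|$. As long as $\|\boldsymbol\eta_\tau\|\le\delta S$ for $\tau<t$, inverting $\boldsymbol\chi$ in (15) and then using (14) gives
$$\|\mathbf e_t\|\le C_0\Big(\delta\max_{\tau<t}\|\mathbf e_\tau\|+\sigma'\Big),$$
where $C_0$ does not depend on $\delta$.

Fix an admissible $\delta\le1/(2C_0)$, and assume $(2C_0+1)\sigma'\le\delta S$. By induction on $t$, we obtain $\|\mathbf e_t\|\le2C_0\sigma'$ and $\|\boldsymbol\eta_t\|\le(2C_0+1)\sigma'\le\delta S$ for all $t\le T$. Taking the worst constants over the ranks $1,\dots,r$ gives the property in Definition 1. □
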